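# Self-Forecast: How Much State Does an Agent Need to Trust Its World Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent world model is fitted as though its state were Markov. When it is not, the planner can find value that does not exist, however much data is collected. We show that a few learned bits remove this error, with no assumption on aliasing. Consider any world with horizon $H$, $A$ actions and per-step reward bounds summing to at most one, and any encoder with $D$ values per step. *Self-Forecast* appends a randomized, history-dependent tag of $\log_2(AH/\varepsilon)+O(1)$ bits: the agent's intended action and a forecast of its own return. After $\mathrm{poly}(D,A,H,1/\varepsilon,1/\xi)$ episodes, the ordinary maximum-likelihood model on tagged states is, with high probability, *faithful*. On all but a $\xi$ fraction of the learned agent's episodes, every optimal action value of the model at a visited state is within $\varepsilon$ of the real return of taking that action and letting the agent continue. No plan has an imagined return more than $\varepsilon$ above the agent's real return, and the agent loses at most $\varepsilon$ against a given reference policy. A variant serves every encoder in a finite class at once, at logarithmic cost in episodes, if planning stops at rarely seen states. For sufficiently small $\xi$, the $1/\varepsilon$ dependence of the number of tags is optimal.

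## 1 Introduction

A latent world model compresses an agent's history into a state, learns transitions between such states, and hands the result to a planner (Hafner et al., 2025). If the state is not Markov, the model splices the start of one real episode to the end of another, and the planner searches for the most flattering splice. Suppose that an agent can pay for a key and that its encoder forgets the key in the corridor before the door. The fitted model opens the door equally often whether or not the key was bought, so the planner stops buying it. More data does not help.

Zhu et al. (2026) ask when an agent can trust its world model, and argue that the answer should concern the decision at hand rather than global accuracy. For latent models, however, their history-to-latent bridge needs a global premise: all histories sharing a latent state must have nearly the same next-state law. They note that passive prediction loss does not establish this premise. No small encoder need satisfy it.

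We therefore ask: *how much must be added to an arbitrary latent state before planning in the fitted model gives real values, and can the addition be learned?* The task is circular. Refining the state gives the planner new options, the new plan changes the data, and the new data changes what the state must record. The planner may also steer into states that the data barely covers.

Our answer, **Self-Forecast**, records what the agent intends to do and what it expects to earn. These forecasts need only be calibrated along the agent's own episodes, which can be enforced online without knowing the world. For finite actions, bounded rewards and a finite-valued encoder, we prove the following.

- **Faithfulness from calibration.** A finite list of linear tests controls the entire dynamic program of the fitted model (Theorem 2).
- **Learning in any world.** Polynomially many episodes and $O(AH/\varepsilon)$ randomized tags give a faithful model and an agent that loses at most $\varepsilon$ against a given reference. Agreement with recorded returns holds even if the world changes adversarially between episodes (Theorem 3).
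- **Reuse across encoders.** If planning stops at rarely seen states, the encoder may be chosen from a finite class after the data is collected (Theorem 4).
- **State lower bounds.** The factor $1/\varepsilon$ is necessary for small exceptional probability, and the factor $A$ is necessary to match a reference (Theorem 1). Accuracy for every plan can instead require exponentially many states (Proposition 1).

## 2 Related Work

**Planning with aliased states.** Bootstrapped values can differ from real returns under partial observability (Singh et al., 1994). Self-consistent policies exist under continuous exploration (Perkins and Pendrith, 2002), but their action values need not be real. The performance guarantees of Van Roy (2006), Dong et al. (2022) and Russo (2023) degrade with the aggregation error. In stochastic games with an arbitrary opponent, the optimal value of the empirical model is in general unattainable (Mannor and Shimkin, 2003). These results keep the state fixed. Our faithfulness guarantee enlarges it and has no aggregation-error term.

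**Decision-relevant states and models.** The closest work is extreme state aggregation (Hutter, 2016; Majeed and Hutter, 2021). It reduces any history process to a small Markov decision process by grouping histories according to their true optimal values. Grouping by optimal action and value also appears in Li et al. (2006). Such maps yield near-optimal behavior, so polynomially many episodes cannot find them in general. Ours is a learnable counterpart that promises faithfulness rather than global optimality. McCallum (1996) learns memory that predicts returns. Allen et al. (2024) train memory to close the gap between temporal-difference and Monte Carlo values, and prove when this gap detects partial observability. Value-equivalent models (Grimm et al., 2020) change the fitting objective, whereas we keep maximum likelihood. Bhamidipaty et al. (2026) study the stronger demand that a model never reverse a policy comparison.

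**Calibrated forecasting.** Our learner uses the minimax method of Blackwell (1956), defensive forecasting (Vovk et al., 2005) and online multicalibration (Hébert-Johnson et al., 2018; Lee et al., 2022). Perdomo (2025) applies this method to forecasts that influence outcomes. Van der Laan and Kallus (2025) calibrate value predictions for a fixed policy. We also borrow recommended actions from correlated equilibrium (Foster and Vohra, 1997), promised values as states from Abreu et al. (1990), and optimism at rare states from Brafman and Tennenholtz (2002). To our knowledge, no earlier result learns, in an arbitrary world and from polynomially many episodes, a small state on which maximum-likelihood planning gives real action values.

## 3 Set up

A world has steps $t=0,\dots,H-1$, $A$ actions and standard Borel observations. Given the history $h_t=(o_0,a_0,r_0,\dots,o_t)$ and action $a_t$, it draws $(r_t,o_{t+1})$ from an arbitrary kernel. Rewards satisfy $r_t\in[0,\bar r_t]$ for known bounds $\bar r_t$. Put
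$$c_t=\sum_{s\ge t}\bar r_s,\qquad G_t=\sum_{s\ge t}r_s,$$
and assume $c_0\le1$. Write $J(\pi)$ for the expected return, and $J^*,V^*,Q^*$ for the optimal values over history-dependent policies.

An **encoder** $f$ maps the histories of each step to at most $D$ values. A **tagger** draws a tag $\tau_t$ from a finite set, using the history and private randomness. Within an episode, the world sees actions but not tags. The **latent state** is $x_t=(t,f(h_t),\tau_t)$, and a **row** is a pair $(x,a)$. An **agent** is a tagger together with an action rule that uses only $x_t$ and fresh randomness.

Let $\mu$ be a law of tagged episodes. Its **fit** is the Markov decision process that starts from the law of $x_0$ and whose row $(x,a)$ is the conditional law of $(r_t,x_{t+1})$ given that row. Rows of probability zero are filled arbitrarily, respecting the step index and reward bounds. For the empirical law of a replay buffer, this is the maximum-likelihood model.

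Let $\widehat Q,\widehat V,\widehat J$ be the **optimal** values of a latent model. The realized values are
$$Q_\mu(x,a)=\mathbb E_\mu[G_t\mid x_t=x,a_t=a],\qquad V_\mu(x)=\mathbb E_\mu[G_t\mid x_t=x].$$
When $\mu$ is the real law of an agent, $Q_\mu(x,a)$ is the return of forcing $a$ at $x$ and letting the agent continue.

**Definition 1 (Faithfulness).** A state $x$ is *$\varepsilon$-faithful* to $\mu$ if all its rows have positive probability and
$$\max_a|\widehat Q(x,a)-Q_\mu(x,a)|\le\varepsilon,\qquad \widehat V(x)\le V_\mu(x)+\varepsilon.\tag{1}$$
The model is *$(\varepsilon,\xi)$-faithful* to $\mu$ if an episode drawn from $\mu$ visits only such states with probability at least $1-\xi$.

The first condition says that the planner's action values are real. The second says that the agent earns the most that the planner can imagine.

**Theorem 1 (Extra state is necessary).** In (a) and (b), $\mu$ is any law of tagged episodes of the stated world whose first-observation frequencies are within a factor of two of the true ones.

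(a) For every $\varepsilon\in(0,1/5]$ there are a two-step, one-action world, an encoder and a $\xi>0$ such that the fit of $\mu$ is $(\varepsilon,\xi)$-faithful to $\mu$ only if there are more than $1/(5\varepsilon)$ tags.

(b) For every $\ell\ge1$ there are such a world and encoder for which faithfulness with $\ell$ tags forces $\varepsilon+\xi\ge1/(64\ell^2)$.

(c) There are a two-step, $A$-action world with $J^*=1$ and an encoder such that every agent with $\ell$ tags earns at most $\ell/A$.

**Proposition 1 (Accuracy for every plan).** For even $H$ there is a two-action world in which any latent model predicting the return of every action sequence within $1/4$ has at least $e^{H/16}$ states at some step.

Appendix A proves both results. The proposition is the standard index argument (Kremer et al., 1999). It explains why Definition 1 concerns only the values that the planner uses.

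## 4 World-Model Reliability

### 4.1 Certifying a fitted model

Fix $\varepsilon\in(0,1)$ and an integer $n_0\ge1$. Put $m=\lceil30H/\varepsilon\rceil$ and $\delta=1/m$. A tag at step $t$ is a pair $\tau=(b,v)$, with an intended action $b$ and a forecast $v\in\{c_tj/m:1\le j\le m\}$. The action rule is
$$p(a\mid b)=(1-\delta)\mathbb I\{a=b\}+\delta/A.\tag{2}$$
The set $\mathcal X$ of latent states has size at most $HDAm$.

Consider an ordered buffer of $K$ tagged episodes, with empirical expectation $\widetilde{\mathbb E}$. A **cell** is a state or a row, and $n(C)$ counts the episodes visiting cell $C$. A state is **known** in episode $k$ if each of its rows occurs at least $n_0$ times in earlier episodes. Define
$$U_k(x)=\begin{cases}v&\text{if $x$ is known in episode $k$},\\ c_t&\text{otherwise},\end{cases}
\qquad \Delta_t=r_t+U_k(x_{t+1})-v_t,$$
with $U_k=0$ at step $H$. Each episode uses its own index $k$, and $|\Delta_t|\le1$.

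A **test** is a triple $(C,t,\sigma)$, where $C$ is a cell of some step $s\le t$ and $\sigma\in\{+1,-1\}$. We exclude the triples in which $C$ is a row, $t=s$ and $\sigma=-1$, since an individual action may be worse than forecast.

The buffer is **calibrated** if
$$\widetilde{\mathbb E}[\sigma\Delta_t\mid C]\le5\delta\quad\text{for every test with }n(C)\ge n_0,\tag{3}$$
and if every initial segment of the buffer satisfies
$$n(x)\le Am\,\bigl(2n(x,a)+n_0\bigr)\quad\text{for every row }(x,a).\tag{4}$$

**Theorem 2 (Calibration implies faithfulness).** Put $\nu=3DA^2Hm^2n_0/K$. The fit of a calibrated buffer is $(\varepsilon,\,19AHm\nu/\varepsilon)$-faithful to that buffer, and
$$0\le\widehat J-\widetilde{\mathbb E}G_0\le10\delta H+2\nu.\tag{5}$$

The proof in Appendix B is deterministic. Same-step tests make the forecasts an approximate solution of the model's optimality equation. Later-step tests tie them to recorded returns, although the model has forgotten the earlier row.

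### 4.2 From faithful values to closed-loop planning

We deploy the planner through a margin gate, in the spirit of Zhu et al. (2026). Given an action-value table $T$, the policy $\mathsf A(T)$ plays a maximizer of $T(x,\cdot)$ if its value exceeds $T(x,b)+3\varepsilon$. Otherwise it plays the intended action $b$.

**Proposition 2 (Closed-loop use).** Let $\beta$ be an agent with action rule (2) and real law $\mu$. Let a latent model be $(\varepsilon,\xi)$-faithful to $\mu$. When run with the tagger of $\beta$, the policies $\mathsf A(\widehat Q)$, $\mathsf A(Q_\mu)$ and $\beta$ have real returns that differ pairwise by at most $\varepsilon/30+\xi$.

Thus replacing the imagined action values by the real ones barely changes the return. This is the analogue, for value tables, of a negligible world-model effect in the decomposition of Zhu et al.

The conclusion cannot extend to every optimal plan of the model. Suppose all action sequences pay one at the last step, except a single random sequence that pays zero. A learner with far fewer than $A^H$ episodes typically never sees a zero. If unseen rows also pay one, the fatal sequence is optimal in its fit.

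## 5 Self-Forecast Learning

### 5.1 Choosing the tags

Fix $\alpha\in(0,1)$ and a reference policy $\pi_0$. It may depend on the whole history, and its action probabilities are available to the learner. Set
$$L=\log(23DA^2H^2m/\alpha),\qquad n_0=\lceil Lm^2\rceil.$$

Round $k$ runs one tagged episode, which enters the buffer, and one episode of $\pi_0$, with return $G'$. For a test $i=(C_i,t_i,\sigma_i)$, let $I_i$ indicate a visit to $C_i$ and let $Y_i=\sigma_i\Delta_{t_i}$. Add one reference test with $I_{\rm ref}=1$ and $Y_{\rm ref}=G'-v_0$. Every test starts with weight one, and after each round
$$w_i\leftarrow w_i\bigl(1+\delta I_i(Y_i-2\delta)\bigr).\tag{6}$$
If no reference is supplied, omit its episode and its test.

Within round $k$, tags are drawn from a kernel $q_k(\cdot\mid h_t)$, defined recursively in $t$. Write
$$\beta_k(a\mid h)=\sum_{b,v}q_k(b,v\mid h)\,p(a\mid b),\qquad
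\rho(h_t)=\prod_{s<t}\frac{\pi_0(a_s\mid h_s)}{\beta_k(a_s\mid h_s)}.$$
For a test with $t_i=t$, define $\psi_i(h_t,\tau,a)$ as follows.

- If $C_i$ belongs to step $t$, it is the indicator that tag $\tau$ and action $a$ at $h_t$ visit $C_i$.
- If $C_i$ belongs to a step $s<t$, it is the probability of that visit when $\tau_s$ is drawn from the posterior
$$\Pr\{\tau_s=(b',v')\mid h_s,a_s\}=\frac{q_k(b',v'\mid h_s)\,p(a_s\mid b')}{\beta_k(a_s\mid h_s)}.\tag{7}$$

For $h=h_t$, $\tau=(b,v)$ and $y\in[0,c_t]^A$, let
$$F_h(\tau,y)=\sum_{i:\,t_i=t}w_i\sum_a p(a\mid b)\,\psi_i(h,\tau,a)\bigl[\sigma_i(y_a-v)-2\delta\bigr]
+w_{\rm ref}\,\rho(h)\sum_a\pi_0(a\mid h)(y_a-v).$$
Self-Forecast takes $q_k(\cdot\mid h)$ to be the lexicographically first distribution satisfying
$$\sum_\tau q_k(\tau\mid h)\,F_h(\tau,y)\le0\qquad\text{for all }y\in[0,c_t]^A.\tag{8}$$
Lemma 1 shows that this is a feasible linear program with at most $Am+A$ variables.

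Two features of this rule matter. Later forecasts must correct errors associated with earlier tags, but randomized calibration breaks down if its target can react to the forecaster's coin. Using (7) in place of the realized tags removes that dependence. The ratio $\rho$ may be exponentially large, but it enters only the linear program and never an estimate.

After $K$ rounds, the learner outputs the fit of its buffer and an agent $\beta$. At the start of each episode, $\beta$ draws $k$ uniformly from $\{1,\dots,K\}$ and then uses $q_k$ with rule (2). The index $k$ is not part of the latent state.

**Theorem 3 (Faithful planning in any world).** Let $\varepsilon,\xi,\alpha\in(0,1)$ and
$$K\ge\frac{120\,DA^3H^2m^3n_0}{\varepsilon\xi}
=O\!\left(\frac{DA^3H^7}{\varepsilon^6\xi}\log\frac{2DAH}{\varepsilon\alpha}\right).$$
In the setting of Section 3, Self-Forecast uses at most $A\lceil30H/\varepsilon\rceil$ tags per step and $2K$ episodes. With probability at least $1-\alpha$, the following hold for every filling of the unseen rows.

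(a) Even if each round's world is chosen adaptively from the earlier rounds, the fit is $(\varepsilon,\xi)$-faithful to the buffer, and $0\le\widehat J-\widetilde{\mathbb E}G_0\le\varepsilon$.

(b) If the world is fixed, the fit is also $(\varepsilon,\xi)$-faithful to the real law of $\beta$, and
$$|\widehat J-J(\beta)|\le\varepsilon,\qquad J(\beta)\ge\max\{J(\pi_0),\,J^*-H\eta\}-\varepsilon.\tag{9}$$
Here $\eta$ is the supremum of $|Q^*(h,a)-Q^*(h',a)|$ over actions and same-step histories with $f(h)=f(h')$. The learner need not know $\eta$.

Aliasing enters only the comparison with $J^*$, a bound of the kind obtained by Dong et al. (2022). If the encoder is Markov for rewards and transitions, then $\eta=0$ and the agent is $\varepsilon$-optimal. By Proposition 2, in any fixed world the gated planner really earns at least
$$\max\{\widehat J,\ J(\pi_0),\ J^*-H\eta\}-2\varepsilon-\xi.$$
Without a reference, part (a) needs no resets: its episodes may be consecutive windows of one trajectory.

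### 5.2 Reusable evidence and adaptive encoders

An encoder is usually trained on the same buffer as the model. Let $\Phi$ be a finite class of encoders, each with at most $D$ values per step. Run Self-Forecast with three changes: include the tests of every $f\in\Phi$, add $\log|\Phi|$ to $L$, and set $U_k(x)=v$ at every state.

The **truncated fit** for $f$ is its usual fit, except at states having a row with fewer than $n_0$ occurrences. There, every action pays the forecast $v$ and ends the imagined episode.

**Theorem 4 (One set of tags for every encoder).** Let the world be fixed and
$$K\ge\frac{9DA^2Hm^2n_0}{\xi}
=O\!\left(\frac{DA^2H^5}{\varepsilon^4\xi}\log\frac{2|\Phi|DAH}{\varepsilon\alpha}\right).$$
With probability at least $1-\alpha$, simultaneously for all $f\in\Phi$, the truncated fit is $(\varepsilon,\xi)$-faithful to the real law of $\beta$ and satisfies $|\widehat J-J(\beta)|\le\varepsilon+\xi$. Moreover, $J(\beta)\ge J(\pi_0)-\varepsilon-\xi$.

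The encoder may therefore be selected by any procedure that reads the buffer. This variant sums over $\Phi$ at each step, and it makes no comparison with $J^*$.

### 5.3 State and evidence cost

The tag has at most $\log_2(AH/\varepsilon)+5$ bits, independently of $D$, $\xi$ and the world. Theorem 1(a) applies, with high probability, to every sufficiently large buffer. Hence the number of tags in Theorem 3 has the optimal order in $1/\varepsilon$. The $\xi$ in that example is exponentially small, but Theorem 1(b) still requires $\frac12\log_2(1/\varepsilon)-O(1)$ bits when $\xi=\varepsilon$.

With Theorem 1(c), the worst-case number of bits over worlds with at most $A$ actions and $H\ge2$ steps is therefore $\Theta(\log(A/\varepsilon))$ whenever $H$ is polynomial in $A/\varepsilon$. We do not know whether the number of tags must grow with $H$. We do not claim that the episode bounds are optimal.

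## 6 Conclusion

A latent state need not be nearly Markov for planning in its maximum-likelihood model to give real values. For finite encoders, it suffices to append an intended action and a calibrated forecast, and these can be learned in any episodic world with finite actions and bounded rewards. The tagger is randomized and reads the history, so it is the model's state that is small, not the agent's memory. The guarantee covers the states the agent visits and the continuation it follows. It does not imply global optimality under severe aliasing, which polynomially many episodes cannot deliver in general.

## Appendix A. State Lower Bounds

### A.1 Proof of Theorem 1

In (a) and (b), the first observation is a class $i$. The encoder reports it at step 0 and is constant at step 1. The rewards are $r_0=0$ and $r_1=Z$, where $Z$ is determined by the class. Put $g(\tau)=\mathbb E_\mu[Z\mid\tau_1=\tau]$. Suppressing the single action,
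$$Q_\mu(x_0)=Z,\qquad \widehat Q(x_0)=\mathbb E_\mu[g(\tau_1)\mid x_0].$$

**(a)** Let $n=\lfloor1/(5\varepsilon)\rfloor$ and $\theta=\varepsilon^2/(8n)$. Class $i\in\{0,\dots,n\}$ has probability $p_i\propto\theta^i$ and reward $Z=i/n$. Set $\xi=\varepsilon p_n/2$. Suppose the fit is faithful with at most $n$ tags, and let $\mu_i\in[p_i/2,2p_i]$ be the frequency of class $i$.

Given class $i$, the state $x_0$ is unfaithful with probability at most $\xi/\mu_i\le\varepsilon$. Hence $\mathbb E_\mu[g(\tau_1)\mid i]\ge i/n-2\varepsilon$. Since $g\in[0,1]$, the event $g(\tau_1)\ge i/n-3\varepsilon$ has conditional probability at least $\varepsilon$. Some tag $\tau$ in this event therefore occurs jointly with class $i$ with probability at least $\varepsilon\mu_i/n$.

The classes above $i$ have total frequency at most $4\theta p_i\le8\theta\mu_i$. Consequently
$$i/n-3\varepsilon\le g(\tau)\le i/n+8\theta n/\varepsilon=i/n+\varepsilon.$$
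These $n+1$ intervals are disjoint because $1/n\ge5\varepsilon$. They require $n+1$ tags, a contradiction.

**(b)** Take $2\ell$ equally likely classes with $Z=i/(2\ell)$, $1\le i\le2\ell$. Since $Z\in[0,1]$ is determined by $x_0$,
$$\varepsilon+\xi\ge\mathbb E_\mu|Z-\widehat Q(x_0)|\ge\mathbb E_\mu[Z(Z-g(\tau_1))]=\mathbb E_\mu(Z-g(\tau_1))^2.$$
Each value of $g$ is at distance less than $1/(4\ell)$ from at most one class reward. At least $\ell$ classes, of total frequency at least $1/4$, are thus at distance at least $1/(4\ell)$ from all values of $g$. The last expectation is at least $1/(64\ell^2)$.

**(c)** The first observation names a uniformly random action, which alone pays one at step 1. The encoder is constant at step 1. An agent with action rule $\pi$ earns
$$\frac1A\sum_{a,\tau}\Pr\{\tau_1=\tau\mid o_0=a\}\,\pi(a\mid\tau)\le\frac\ell A.\qquad\square$$

### A.2 Proof of Proposition 1

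Let $H=2n$, with reward only at the last step. The first $n$ actions write a word $s\in\{0,1\}^n$. If the last $n$ actions form the $i$th unit vector, the reward is $s_i$. Otherwise it is zero.

Each model state at step $n$ has a vector $u\in[0,1]^n$ of predicted returns for these $n$ continuations. For every $s$, some mixture of these vectors is within $1/4$ of $s$ in each coordinate. The map $u\mapsto\frac1n\sum_i|u_i-s_i|$ is affine on $[0,1]^n$, so it is at most $1/4$ at one of the vectors.

For fixed $u$ and uniform $s$, this quantity is an average of independent $[0,1]$ variables with mean $1/2$. By Hoeffding's inequality, one vector serves at most an $e^{-n/8}$ fraction of the words. $\square$

## Appendix B. Reliability: Full Derivations

### B.1 Proof of Theorem 2

Call a state **covered** if all its rows occur at least $n_0$ times in the whole buffer. Let $U=U_{K+1}$. It equals $v$ on covered states and $c_t$ elsewhere, and $U\le U_k$ for every $k\le K$.

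In episode $k$, let $u_t$ indicate that $x_t$ was not known, and let $e_t=U_k(x_t)-v_t\in[0,u_t]$. All such quantities vanish at step $H$. Every visit to an uncovered state has $u_t=1$. Telescoping gives
$$G_t-v_t=\sum_{s\ge t}\Delta_s-\sum_{s>t}e_s.\tag{10}$$

**Step 1: few visits are to unknown states.** Just after the last visit at which $x$ was not known, one of its rows has count at most $n_0$. By (4), $x$ has by then been visited at most $3Amn_0$ times. Therefore
$$\widetilde{\mathbb E}\sum_tu_t\le3Amn_0|\mathcal X|/K\le\nu.\tag{11}$$

**Step 2: imagined values are not too high.** For covered $x$ and every $a$, the test $((x,a),t,+1)$ and $U\le U_k$ give
$$\widetilde{\mathbb E}[r_t+U(x_{t+1})\mid x,a]\le v+5\delta.\tag{12}$$
For uncovered $x$, any filling has $\widehat V(x)\le c_t=U(x)$. Backward induction yields, at every state,
$$\widehat V(x)\le U(x)+5\delta(H-t).\tag{13}$$

**Step 3: imagined values are not too low.** On visited states define
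$$\Lambda(x)=\widetilde{\mathbb E}[u_t+u_{t+1}+\Lambda(x_{t+1})\mid x_t=x],$$
with $\Lambda=0$ at step $H$. The tower property and (11) give $\widetilde{\mathbb E}\Lambda(x_t)\le2\nu$. We claim that
$$\widehat V(x)\ge v-5\delta(H-t)-\Lambda(x).\tag{14}$$
If $x$ is uncovered, then $\Lambda(x)\ge1$ and the claim is immediate. If $x$ is covered, we use that a maximum dominates an average:
$$\widehat V(x)\ge\widetilde{\mathbb E}[r_t+\widehat V(x_{t+1})\mid x].\tag{15}$$
Insert (14) for step $t+1$ and use $r_t+v_{t+1}\ge v+\Delta_t-u_{t+1}$. The test $(x,t,-1)$ gives $\widetilde{\mathbb E}[\Delta_t\mid x]\ge-5\delta$, which proves the claim.

**Step 4: comparison with recorded returns.** Fix a covered state $x$ of step $t$ and an action $a$. Write $\widetilde Q,\widetilde V$ for the realized values of the buffer, and put
$$\bar y=\widetilde{\mathbb E}[r_t+v_{t+1}\mid x,a],\qquad
\chi(x,a)=\widetilde{\mathbb E}\Big[\Lambda(x_{t+1})+\sum_{s>t}u_s\,\Big|\,x,a\Big].$$
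By (13), (14) and $U(x_{t+1})\le v_{t+1}+u_{t+1}$,
$$-5\delta H-\widetilde{\mathbb E}[\Lambda(x_{t+1})\mid x,a]\le\widehat Q(x,a)-\bar y\le5\delta H+\widetilde{\mathbb E}[u_{t+1}\mid x,a].$$
By (10) at step $t+1$ and the tests $((x,a),s,\pm1)$ for $s>t$,
$$|\widetilde Q(x,a)-\bar y|\le5\delta H+\widetilde{\mathbb E}\Big[\sum_{s>t+1}u_s\,\Big|\,x,a\Big].$$
Hence $|\widehat Q(x,a)-\widetilde Q(x,a)|\le10\delta H+\chi(x,a)$.

Similarly, (10) and the tests $(x,s,-1)$ for $s\ge t$ give $\widetilde V(x)\ge v-5\delta H-\max_a\chi(x,a)$. With (13),
$$\widehat V(x)\le\widetilde V(x)+10\delta H+\max_a\chi(x,a).$$

**Step 5: the exceptional states.** Let $\mathcal B$ contain the uncovered states and the covered states with $\max_a\chi(x,a)>\varepsilon/2$. Since $10\delta H\le\varepsilon/3$, every state outside $\mathcal B$ satisfies (1) with $5\varepsilon/6$ in place of $\varepsilon$.

At each step, the sum of $n(x,a)\chi(x,a)/K$ over covered rows is at most $3\nu$. By Markov's inequality, the rows with $\chi>\varepsilon/2$ have total count at most $6HK\nu/\varepsilon$. For covered $x$, (4) gives $n(x)\le3Am\,n(x,a)$. Uncovered states have total count at most $K\nu$ by (11). Thus
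$$\frac1K\sum_{x\in\mathcal B}n(x)\le\nu+\frac{18AHm\nu}{\varepsilon}\le\frac{19AHm\nu}{\varepsilon},\tag{16}$$
which proves faithfulness.

**Step 6: returns.** Inequality (15) holds at every visited state. Averaging and iterating it gives $\widehat J\ge\widetilde{\mathbb E}G_0$.

Splitting into covered and uncovered states gives $-\widetilde{\mathbb E}\Delta_t\le5\delta+\widetilde{\mathbb E}u_t$. By (10) and (11),
$$\widetilde{\mathbb E}\,U(x_0)\le\widetilde{\mathbb E}[v_0+e_0]\le\widetilde{\mathbb E}G_0+5\delta H+2\nu.\tag{17}$$
Together with (13), this proves (5). $\square$

### B.2 Proof of Proposition 2

Rule (2) gives $V_\mu(x)\le Q_\mu(x,b)+\delta$. At a faithful state, (1) therefore implies
$$\widehat V(x)\le\widehat Q(x,b)+2\varepsilon+\delta,\qquad
\max_aQ_\mu(x,a)\le Q_\mu(x,b)+2\varepsilon+\delta.$$
Both gated policies play $b$ there. Couple the three episodes until $\beta$ explores or meets an unfaithful state. This happens with probability at most $H\delta+\xi$, and returns lie in $[0,1]$. $\square$

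## Appendix C. Learning Calibrated Tags

### C.1 The forecasting step

**Lemma 1.** Condition (8) is a feasible linear program with at most $Am+A$ variables. The total weight $\sum_iw_i$ is a nonnegative supermartingale across rounds, even for adaptively chosen worlds.

*Proof.* Fix $y\in[0,c_t]^A$. Let $b$ maximize $y$, and let $v$ be the least forecast with $v\ge y_b$. Then $y_a-v\le0$ for every $a$, and $v-y_b\le\delta$.

For this tag, the reference term of $F_h$ and all terms with $\sigma_i=+1$ are nonpositive. If $\sigma_i=-1$, then $C_i$ is not a row of step $t$, so $\psi_i$ does not depend on $a$. That term is nonpositive because
$$\sum_ap(a\mid b)(v-y_a)\le(1-\delta)\delta+\delta\le2\delta.$$
Hence $\max_y\min_\tau F_h(\tau,y)\le0$. Since $F_h$ is affine in $y$, the minimax theorem supplies a distribution satisfying (8).

The maximum of an affine function on $[0,c_t]^A$ is its constant term plus $c_t$ times the sum of the positive parts of its coefficients. So (8) is a linear program with $A$ auxiliary variables. Its coefficients involve $q_k$ only at proper prefixes of $h$, and its lexicographically first solution is a Borel function of them.

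Now condition on the earlier rounds and on the current world. The law of the tagged episode is the initial law times the factors
$$q_k(\tau_s\mid h_s)\,p(a_s\mid b_s)\,P(\mathrm dr_s,\mathrm do_{s+1}\mid h_s,a_s).$$
Given the entire untagged trajectory, the tags are therefore independent with laws (7). The residual $\Delta_t$ involves no tag before step $t$. For each test with $t_i=t$, it follows that
$$\mathbb E[I_i(Y_i-2\delta)]=\mathbb E\bigl[\psi_i(h_t,\tau_t,a_t)(\sigma_i\Delta_t-2\delta)\bigr].$$

Define
$$y_a(h_t)=\mathbb E[r_t+U_k(x_{t+1})\mid h_t,a_t=a]\in[0,c_t].$$
Neither the world nor the next tag kernel reads $\tau_t$. Thus $\mathbb E[\Delta_t\mid h_t,\tau_t,a_t]=y_{a_t}(h_t)-v_t$.

For the reference test, imagine running the same tagger along an episode of $\pi_0$. The law of $v_0$ and the functions $y_a$ are unchanged, and the law of $h_t$ is multiplied by $\rho(h_t)$. By (10) and $e_s\ge0$,
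$$\mathbb E[G'-v_0]\le\sum_t\mathbb E_{\pi_0}\Delta_t
=\sum_t\mathbb E\Big[\rho(h_t)\sum_a\pi_0(a\mid h_t)\bigl(y_a(h_t)-v_t\bigr)\Big].$$

Multiply by the weights and sum over all tests, including the reference test:
$$\sum_iw_i\,\mathbb E[I_i(Y_i-2\delta)]\le\sum_t\mathbb E\sum_\tau q_k(\tau\mid h_t)\,F_{h_t}\bigl(\tau,y(h_t)\bigr)\le0.$$
The factors in (6) are positive, so the claim follows. $\square$

### C.2 Elementary concentration

We use Ville's inequality: a nonnegative supermartingale starting at $c$ ever reaches $c'$ with probability at most $c/c'$.

**Lemma 2.** Let $(\mathcal G_k)$ be a filtration, let $B_k\in[0,1]$ be $\mathcal G_{k+1}$-measurable, and put $\bar B_k=\mathbb E[B_k\mid\mathcal G_k]$. Fix $\lambda\in(0,1]$. Except with probability $2e^{-L}$, every $K$ satisfies
$$\Big|\sum_{k\le K}(B_k-\bar B_k)\Big|\le\lambda\sum_{k\le K}\bar B_k+\frac L\lambda.$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$,
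$$\mathbb E[e^{\pm\lambda B_k}\mid\mathcal G_k]\le\exp(\pm\lambda\bar B_k+\lambda^2\bar B_k).$$
Apply Ville's inequality to the two resulting supermartingales. $\square$

### C.3 Proof of Theorem 3

**The good event.** There are at most $5HA|\mathcal X|$ tests. By Lemma 1, all weights stay below $e^L$ except with probability $5HA|\mathcal X|e^{-L}$.

Apply Lemma 2 to the following sequences, where $I_C$ indicates a visit to $C$.

1. For each row, $I_{(x,a)}$ with $\lambda=1/2$, conditioning on everything up to the draw of $x_t$.
2. For each cell of step $t$, both $I_C$ and $I_CG_t$ with $\lambda=\delta$, conditioning on earlier rounds.
3. For each row, $I_{(x,a)}(r_t+V^*(h_{t+1}))$ with $\lambda=\delta$, conditioning on everything up to the draw of $a_t$.
4. Each of $G_0$, $G'$ and $V^*(h_0)$ with $\lambda=\delta$, conditioning on earlier rounds.

Items 2–4 are used only for a fixed world. There are at most $9A|\mathcal X|$ applications. The total failure probability is at most $23HA|\mathcal X|e^{-L}\le\alpha$. We work on the complementary event.

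**Part (a).** The increment $X=\delta I_i(Y_i-2\delta)$ satisfies $|X|\le1/2$ and $X^2\le2\delta^2I_i$. Let $n_i$ count the rounds with $I_i=1$. From $\log(1+X)\ge X-X^2$ and $w_i\le e^L$,
$$\sum_{k\le K}I_iY_i\le4\delta n_i+L/\delta.$$
If $n_i\ge n_0\ge L/\delta^2$, the right side is at most $5\delta n_i$. This proves (3). For the reference test it gives
$$\widetilde{\mathbb E}[G'-v_0]\le5\delta.\tag{18}$$

In item 1, the conditional mean is at least $I_x/(Am)$. Hence $n(x)/(Am)\le2n(x,a)+4L$ after every round. Since $n_0\ge4L$, this proves (4).

The buffer is thus calibrated, and the choice of $K$ gives
$$\nu\le\frac{\varepsilon\xi}{40AHm}\le\delta.$$
Theorem 2 proves (a).

**Part (b): real action values.** Let $\mu$ be the real law of $\beta$. It is the average of the conditional laws of the $K$ tagged episodes. For a cell $C$, write $n=n(C)$ and $\bar n=K\mu(C)$. Item 2 gives
$$|n-\bar n|\le\delta\bar n+L/\delta,\qquad
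\bigl|n\,\widetilde{\mathbb E}[G_t\mid C]-\bar n\,\mathbb E_\mu[G_t\mid C]\bigr|\le\delta\bar n+L/\delta.\tag{19}$$
If $n\ge n_0$, then $L/\delta\le\delta n$ and $0<\bar n\le3n/2$. Both right sides are at most $5\delta n/2$, so
$$\bigl|\widetilde{\mathbb E}[G_t\mid C]-\mathbb E_\mu[G_t\mid C]\bigr|\le5\delta\le\varepsilon/6.\tag{20}$$
By Step 5 of Appendix B.1, every state outside $\mathcal B$ is $\varepsilon$-faithful to $\mu$.

For any state, (19) gives $K\mu(x)\le2n(x)+2Lm$. Also $2Lm|\mathcal X|/K\le\nu$. By (16),
$$\sum_{x\in\mathcal B}\mu(x)\le\frac{38AHm\nu}{\varepsilon}+\nu\le\xi.$$

**Part (b): returns.** Since $K\ge n_0$, each average in item 4 is within $2\delta$ of its target, namely $J(\beta)$, $J(\pi_0)$ or $J^*$. Inequality (5) gives $|\widehat J-J(\beta)|\le14\delta H\le\varepsilon$. Inequality (17) gives
$$\widetilde{\mathbb E}v_0\le\widetilde{\mathbb E}\,U(x_0)\le J(\beta)+9\delta H.\tag{21}$$
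With (18), this yields $J(\pi_0)\le J(\beta)+16\delta H$.

For the comparison with $J^*$, we show by backward induction that
$$U(x)\ge V^*(h)-(\eta+7\delta)(H-t)\tag{22}$$
for every step-$t$ history $h$ and every state $x=(t,f(h),\tau)$. If $x$ is uncovered, then $U(x)=c_t\ge V^*(h)$. Otherwise let $a$ be optimal at $h$. By (12), the induction hypothesis and item 3,
$$\begin{aligned}
U(x)&\ge\widetilde{\mathbb E}[r_t+V^*(h_{t+1})\mid x,a]-5\delta-(\eta+7\delta)(H-t-1)\\
&\ge\widetilde{\mathbb E}[Q^*(h_t,a)\mid x,a]-7\delta-(\eta+7\delta)(H-t-1).
\end{aligned}$$
Every history in this average has $Q^*(h_t,a)\ge V^*(h)-\eta$, which proves (22).

Average (22) at step 0 and use (21). This gives $J^*\le J(\beta)+H\eta+18\delta H$. Since $30\delta H\le\varepsilon$, (9) follows. $\square$

### C.4 Proof of Theorem 4

Lemma 1 holds unchanged: its proof treats each test separately and needs only $v\le U_k(x)\le c_t$. Adding $\log|\Phi|$ to $L$ extends the good event to all encoders. Thus (3), (4) and (18)–(20) hold for every $f\in\Phi$. Fix one such $f$. Now $e_t=0$ in (10), and $\nu\le\xi/3$.

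We claim that $|\widehat V(x)-v|\le5\delta(H-t)$ at every state of the truncated fit. At uncovered states, $\widehat V(x)=v$ by definition. At covered states, backward induction gives the upper bound from the tests $((x,a),t,+1)$. It gives the lower bound from (15) and the test $(x,t,-1)$.

Step 4 of Appendix B.1 therefore applies with no $u$ or $\Lambda$ terms. Every covered state satisfies (1) for the buffer with error $10\delta H$. By (20), it is $\varepsilon$-faithful to the real law.

By (4), each uncovered state has count at most $3Amn_0$. Their total count is at most $K\nu$. By (19), their total real probability is at most $3\nu\le\xi$.

Finally, $|\widehat J-\widetilde{\mathbb E}v_0|\le5\delta H$ by the claim. Conditioning (10) on $x_0$ and using the tests $(x_0,s,\pm1)$ at covered initial states gives
$$|\widetilde{\mathbb E}[v_0-G_0]|\le5\delta H+\nu.$$
With item 4 and (18),
$$|\widehat J-J(\beta)|\le12\delta H+\nu,\qquad J(\pi_0)\le J(\beta)+14\delta H+\nu.$$
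Both error terms are at most $\varepsilon+\xi$. $\square$
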